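# Accelerated Level Methods for Multiobjective Composite Optimization Problems with Distinct Curvature Matrices and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imbalances among objectives slow down multiobjective first-order methods. Objective-wise scaling removes differences of magnitude, but it cannot reconcile curvature matrices of different shapes. We determine the cost of this second kind of imbalance. Suppose that each of $m$ strongly convex objectives has condition number at most $\kappa$ in its own known metric. We seek an approximate Pareto solution that is no worse than the initial point in any objective. We propose an accelerated level method (ALMO) that finds one with $O(m^{1/4}\sqrt{\kappa}\,\ln(1/\varepsilon))$ Jacobian evaluations when $m\le\kappa$. In the same range, every deterministic first-order method needs $\Omega((m/\ln m)^{1/4}\sqrt{\kappa})$ evaluations, even for constant accuracy and diagonal metrics. The gap between single-objective and multiobjective optimization is therefore intrinsic, and it equals $m^{1/4}$ up to logarithmic factors. Finally, we show that $O(\kappa^{3}\ln\kappa)$ objectives suffice to rule out acceleration altogether.

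## 1 Introduction

A multiobjective optimization problem (MOP) asks for the simultaneous minimization of several functions. These rarely have a common minimizer, so one looks for a *Pareto solution*, at which any gain in one objective forces a loss in another. Often a current design or model is already available, and a new one is acceptable only if no objective becomes worse.

Multiobjective descent methods are built for this situation. The steepest descent method [10], Newton's method [9] and the proximal gradient method [21] all return a point that dominates the initial point. This property, emphasized by Attouch et al. [2], distinguishes them from the minimization of a fixed weighted sum.

Their convergence can nevertheless be much slower than that of methods for single-objective problems (SOPs). If the $i$-th objective is $\mu_i$-strongly convex and $L_i$-smooth, the rates in [11, 22] are governed by $\max_iL_i/\min_i\mu_i$. Chen, Tang and Yang [4] traced this to imbalances caused by distinct curvature matrices. They asked how multiobjective first-order methods can be accelerated and how the theoretical gap between SOPs and MOPs can be closed. By scaling each objective separately, they reduced the governing constant to $\max_iL_i/\mu_i$.

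The same authors later combined scaling with the acceleration of Tanabe et al. [23] and obtained $\sqrt{\max_iL_i/\mu_i}$ [5]. This closes the gap when one norm suits all objectives. A single norm also underlies the common preconditioner of Chen and Yang [6], the complexity bounds of Sampaio [19], and the results for max-type problems in [3, 8, 18]. However, two objectives can each be perfectly conditioned in their own metric while no common metric suits both. Newton-type methods [1, 9] allow one matrix per objective, but with fixed matrices the resulting guarantee is the unaccelerated one of Proposition 3.1. Cutting-plane methods on the multipliers [24] solve a sequence of weighted-sum problems, and the known bounds on its length grow at least linearly in $m$. For the maximum of least-squares losses with different data matrices, Manoj and Patel [15] bound the number of linear system solves, a setting in which the Hessians are known exactly. To our knowledge, it was not known whether distinct curvature matrices make a strongly convex MOP harder than its individual objectives.

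In this paper, we study this question for the multiobjective composite optimization problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m. \tag{MCOP}$$
Each $g_i$ is proper, closed and convex. Each $f_i$ has curvature between $B_i$ and $\kappa B_i$ for a known positive definite matrix $B_i$, and no relation among the $B_i$ is assumed. An example is $f_i(x)=\varphi_i(A_ix)$ with $B_i=A_i^TA_i$, where $A_i$ is an injective data matrix and $\varphi_i$ is $1$-strongly convex and $\kappa$-smooth. Every single objective, and every weighted sum, can be minimized with $O(\sqrt\kappa\ln(1/\varepsilon))$ evaluations. Our contributions are as follows.

(i) We propose an accelerated level method that returns an approximate Pareto solution dominating the initial point. For $m\le\kappa$, it uses $O(m^{1/4}\sqrt\kappa\ln(1/\varepsilon))$ Jacobian evaluations, whatever the matrices $B_i$ are (Theorem 4.3).

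(ii) We prove that the exponent $1/4$ is optimal. For $m\le\kappa$, every deterministic first-order method needs $\Omega((m/\ln m)^{1/4}\sqrt\kappa)$ evaluations, even when $g_i=0$ and the $B_i$ are diagonal (Theorem 5.1). Thus the gap discussed in [4] cannot be closed for general curvature matrices.

(iii) We prove that $\Omega(\kappa)$ evaluations are necessary once $m$ is of order $\kappa^3\ln\kappa$ (Theorem 5.5). In this regime the unaccelerated proximal gradient method is optimal for fixed accuracy.

The paper is organized as follows. Section 2 fixes the notation and the oracle model. Section 3 presents the method, and Section 4 analyzes its convergence rate. The lower bounds are proved in Section 5. Section 6 contains conclusions and the remaining questions.

## 2 Preliminaries

We write $[m]:=\{1,\dots,m\}$, $t_+:=\max\{t,0\}$, and $|\cdot|$ for the Euclidean norm. The relations $\preceq$ and $\prec$ between vectors are componentwise. Let $\|x\|_i^2:=\langle x,B_ix\rangle$. Throughout, $\kappa\ge1$, each $f_i$ is differentiable, and
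$$\tfrac12\|x-y\|_i^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\tfrac\kappa2\|x-y\|_i^2,\quad\forall x,y\in\mathbb R^n,\ i\in[m]. \tag{1}$$
This condition is preserved when $f_i$ and $B_i$ are multiplied by the same positive number. We assume that $F(x^0)$ is finite at the initial point $x^0$.

**Definition 2.1.** A point $x$ is a *Pareto solution* if no $y$ satisfies $F(y)\preceq F(x)$ and $F(y)\ne F(x)$. It is a *weakly Pareto solution* if no $y$ satisfies $F(y)\prec F(x)$.

As in [4, 22], we use the merit function
$$u_0(x):=\sup_{y\in\mathbb R^n}\min_{i\in[m]}\{F_i(x)-F_i(y)\},$$
which is nonnegative and vanishes exactly at weakly Pareto solutions.

**Definition 2.2.** Let $\varepsilon\in(0,1)$. A point $x$ is an *$\varepsilon$-solution* if $F(x)\preceq F(x^0)$ and $u_0(x)\le\varepsilon u_0(x^0)$.

**Definition 2.3.** A *first-order method* is a deterministic procedure that is given $x^0$, $\kappa$, $\varepsilon$ and all $B_i$ and $g_i$. One *evaluation* returns $f(x)$ and the Jacobian $Jf(x)$ at a point $x\in\mathbb R^n$ of its choice. We denote by $\mathcal N(m,\kappa,\varepsilon)$ the least $N$ such that some method finds an $\varepsilon$-solution with at most $N$ evaluations for every problem satisfying (1), in every dimension.

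No span condition is imposed, and only the output has to dominate $x^0$. Since objectives can be repeated, $\mathcal N$ is nondecreasing in $m$.

After subtracting constants, we assume that $F(x^0)=0$. Put
$$H(x):=\max_{i\in[m]}F_i(x),\qquad \bar u:=u_0(x^0)=-\min_xH(x).$$
Since $\min_i\{F_i(x)-F_i(y)\}\le H(x)-H(y)$, we have
$$u_0(x)\le H(x)+\bar u. \tag{2}$$
An evaluation at $y$ provides the models
$$q_i(x;y):=f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac12\|x-y\|_i^2+g_i(x),$$
$$\bar q_i(x;y):=q_i(x;y)+\tfrac{\kappa-1}2\|x-y\|_i^2 .$$
By (1), $q_i(\cdot;y)\le F_i\le\bar q_i(\cdot;y)$. If $F_i(y)$ is finite, the convexity of $g_i$ gives
$$\bar q_i\big(y+\tfrac1\kappa(w-y);y\big)\le\big(1-\tfrac1\kappa\big)F_i(y)+\tfrac1\kappa q_i(w;y),\quad\forall w\in\mathbb R^n. \tag{3}$$

## 3 ALMO: Accelerated level method for MCOPs

### 3.1 Proximal gradient method with objective-wise metrics

We first recall the Newton-type proximal iteration [1] with the fixed matrices $\kappa B_i$ and unit stepsize:
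$$x^{k+1}:=\arg\min_x\max_{i\in[m]}\{\bar q_i(x;x^k)-F_i(x^k)\}. \tag{4}$$
It is a matrix analogue of the method without line search in [4]. Its analysis is standard.

**Proposition 3.1.** *Iteration (4) satisfies $F(x^{k+1})\preceq F(x^k)$ and $u_0(x^{k+1})\le(1-1/\kappa)u_0(x^k)$. Hence $\mathcal N(m,\kappa,\varepsilon)\le\lceil\kappa\ln(1/\varepsilon)\rceil$.*

*Proof.* By (3), the optimal value in (4) is at most $\frac1\kappa\inf_w\max_i\{F_i(w)-F_i(x^k)\}=-u_0(x^k)/\kappa$. Thus $F_i(x^{k+1})\le F_i(x^k)-u_0(x^k)/\kappa$ for all $i$, which gives both assertions. ∎

### 3.2 The balancing subproblem

Let $Y$ be the *bundle* of points evaluated so far, and let $\ell\in\mathbb R$ be a level. Define
$$M_i(x):=\max_{y\in Y}q_i(x;y),\qquad s_i(x):=\ell-M_i(x),\qquad K:=\{x:s(x)\succeq0\}.$$
We call $s_i$ the *slack* of objective $i$. The function $s_i+\frac12\|\cdot\|_i^2$ is concave and upper semicontinuous, so $K$ is convex and compact. If $K\neq\emptyset$ and $\sigma\succ0$, consider the convex subproblem
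$$\Lambda(\sigma):=\max_{x\in K}\sum_{i\in[m]}\ln\Big(1+\frac{s_i(x)}{\sigma_i}\Big), \tag{5}$$
and denote its unique solution by $z(\sigma)$. This is a Nash bargaining solution [16] for the shifted slacks $\sigma_i+s_i$. A prime marks the same objects after the bundle has been enlarged.

**Lemma 3.2.** *Let $K\ne\emptyset$, $\sigma\succ0$ and $z=z(\sigma)$. Then the following statements hold.*

(i) *For all $x\in K$,*
$$\sum_{i\in[m]}\frac{\sigma_i+s_i(x)+\frac12\|x-z\|_i^2}{\sigma_i+s_i(z)}\le m. \tag{6}$$
*This also holds with $\sigma=0$ if $z$ maximizes $\prod_is_i$ over $K$ and $s(z)\succ0$.*

(ii) *If $K'\ne\emptyset$ and $z'=z'(\sigma)$, then*
$$\Lambda'(\sigma)+\sum_{i\in[m]}\ln(1+d_i)\le\Lambda(\sigma),\qquad d_i:=\frac{\|z'-z\|_i^2}{2(\sigma_i+s_i'(z'))}. \tag{7}$$

(iii) *For $\eta\in(0,1]$, we have $\Lambda(\sigma+\eta s(z))\le(1-\eta/\sqrt m)\Lambda(\sigma)+\eta$.*

(iv) *For $c,c_1,\dots,c_m\ge1$, we have $\Lambda(\sigma/c)\le c\Lambda(\sigma)$ and $\Lambda((\sigma_i/c_i)_i)\le\Lambda(\sigma)+\sum_i\ln c_i$.*

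*Proof.* (i) For $t\in(0,1)$, strong concavity gives
$$s_i(z+t(x-z))\ge s_i(z)+t\big(s_i(x)-s_i(z)+\tfrac{1-t}2\|x-z\|_i^2\big).$$
Insert this into $\sum_i\ln\frac{\sigma_i+s_i(z+t(x-z))}{\sigma_i+s_i(z)}\le0$, divide by $t$, and let $t\downarrow0$.

(ii) Take $x=z'$ in (6). Since $s_i'\le s_i$ and $\ln t\le t-1$,
$$\sum_i\ln\frac{(\sigma_i+s_i'(z'))(1+d_i)}{\sigma_i+s_i(z)}\le0,$$
which is (7).

(iii) Put $h_i:=s_i(z)/\sigma_i$ and $\hat\sigma:=\sigma+\eta s(z)$. For $x\in K$,
$$\begin{aligned}\sum_i\ln\Big(1+\frac{s_i(x)}{\hat\sigma_i}\Big)&=\sum_i\ln\frac{\hat\sigma_i+s_i(x)}{\sigma_i+s_i(z)}+\sum_i\ln\frac{1+h_i}{1+\eta h_i}\\&\le\eta\sum_i\frac{h_i}{1+h_i}+(1-\eta)\Lambda(\sigma).\end{aligned}$$
The first sum was bounded using $\ln t\le t-1$ and (6), and the second using $\ln(1+\eta h)\ge\eta\ln(1+h)$.

For $b\in(0,1]$ and $t\ge0$, we have $1-e^{-t}\le(1-b)t+b^2$. This is clear for $b=1$. For $b<1$, the maximum of $1-e^{-t}-(1-b)t$ is $b+(1-b)\ln(1-b)\le b^2$. Taking $t=\ln(1+h_i)$ and $b=1/\sqrt m$ gives $\sum_i\frac{h_i}{1+h_i}\le(1-1/\sqrt m)\Lambda(\sigma)+1$, and (iii) follows.

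(iv) Use $\ln(1+ch)\le c\ln(1+h)$ and $\ln(1+ch)\le\ln c+\ln(1+h)$ for $h\ge0$. ∎

### 3.3 Accelerated level method

The outer structure is that of a level method [14] with the averaging used by Lan [13]. An accelerated step creates an error in every norm $\|\cdot\|_i$, and no common proximal term controls all these errors. We therefore keep for each objective a reserve $\gamma\sigma_i$ of decrease already achieved, and charge its errors to that reserve. A step whose errors may be too large is rejected, and then $\Lambda$ decreases.

**Algorithm 1:** `gap_reduction`

**Require:** $\bar x\in Y$ with $\Delta:=H(\bar x)-\min_x\max_iM_i(x)>0$.

1. Set $\ell:=H(\bar x)-\Delta/2$ and $w:=\arg\max_{x\in K}\prod_is_i(x)$. Initialize
$$x:=\bar x+\frac{w-\bar x}\kappa,\qquad\sigma:=\sqrt m\,s(w),\qquad\gamma:=\gamma_0:=\frac1{16\kappa\sqrt m}.$$
2. If $\gamma>1/(8\sqrt m)$, **return** $x$.
3. Set $\eta:=\min\{1,1/(4\sqrt{\kappa\gamma})\}$, $\theta:=2\gamma\eta$ and $z:=z(\sigma)$.
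4. Evaluate at $y:=(1-\theta)x+\theta z$ and add $y$ to $Y$. If $K'=\emptyset$, **return** $\bar x$.
5. (*Null step.*) If $\Lambda(\sigma)-\Lambda'(\sigma)>\eta/2$, go to line 2.
6. (*Serious step.*) With $z':=z'(\sigma)$ and $d_i$ as in (7), replace $(x,\gamma,\sigma)$ by
$$x^+:=(1-\theta)x+\theta z',\qquad\gamma^+:=\gamma\Big(1-\frac\eta{4\sqrt m}\Big)^{-2},\qquad\sigma_i^+:=\frac{(1-\theta)\gamma}{\gamma^+}\cdot\frac{\sigma_i+\eta s_i'(z')}{1+d_i},$$
and go to line 2.

In line 1, the minimizer of $\max_iM_i$ has all slacks at least $\Delta/2$. Hence $s(w)\succ0$. The complete method is as follows.

**Algorithm 2:** `accelerated_level_method_for_MCOPs`

**Require:** $x^0$, $\varepsilon\in(0,1)$, $Y=\emptyset$. For $k=0,1,\dots$:

1. Evaluate at $x^k$, add $x^k$ to $Y$, and set $\Delta_k:=H(x^k)-\min_x\max_iM_i(x)$.
2. If $\Delta_k\le-\varepsilon H(x^k)$, **return** $x^k$.
3. Set $x^{k+1}:=$ `gap_reduction`$(x^k)$.

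## 4 Convergence rates analysis

We first show that each call of Algorithm 1 reduces the gap by a fixed factor, and then count its evaluations. The parameters in line 3 satisfy
$$\theta\le\frac\eta{4\sqrt m}\le\frac14,\qquad\kappa\theta^2\le\frac\gamma4. \tag{8}$$

### 4.1 Reduction of the gap

**Lemma 4.1.** *At line 2 of Algorithm 1,*
$$F_i(x)\le\ell+\delta(\gamma)-\gamma\sigma_i,\quad\forall i\in[m],\qquad\text{where }\ \delta(\gamma):=\frac\Delta2e^{-2\sqrt m(\gamma-\gamma_0)}. \tag{9}$$
*Consequently, every completed call in Algorithm 2 gives $H(x^{k+1})\le H(x^k)$ and $\Delta_{k+1}\le0.95\Delta_k$.*

*Proof.* Initially, (3) gives $F_i(x)\le H(\bar x)-s_i(w)/\kappa$, which implies (9). A null step changes nothing in (9).

Consider a serious step, and write $s_i'$ for $s_i'(z')$. By (7), $d_i\le e^{\eta/2}-1\le\eta\le1$. Using $x^+-y=\theta(z'-z)$, the convexity of $q_i(\cdot;y)$ and (8), we obtain
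$$\begin{aligned}F_i(x^+)&\le q_i(x^+;y)+\tfrac{\kappa\theta^2}2\|z'-z\|_i^2\\&\le(1-\theta)F_i(x)+\theta(\ell-s_i')+\tfrac\gamma4d_i(\sigma_i+s_i')\\&\le\ell+(1-\theta)\delta(\gamma)-\gamma\Big[\big(1-\theta-\tfrac{d_i}4\big)\sigma_i+\big(2\eta-\tfrac{d_i}4\big)s_i'\Big].\end{aligned}$$
Since $\frac{1-\theta}{1+d_i}\ge\frac14$, we have $1-\theta-\frac{d_i}4\ge\frac{1-\theta}{1+d_i}$. Also $2\eta-\frac{d_i}4\ge\eta$. The subtracted term is therefore at least $\gamma^+\sigma_i^+$.

The inequality $(1-t/4)^{-2}\le1+t$ on $[0,1]$ gives $2\sqrt m(\gamma^+-\gamma)\le\theta$. Hence $(1-\theta)\delta(\gamma)\le\delta(\gamma^+)$, and (9) is preserved.

If the call ends in line 2, then $2\sqrt m(\gamma-\gamma_0)\ge1/8$, and (9) yields
$$H(x)\le H(\bar x)-\tfrac\Delta2(1-e^{-1/8})\le H(\bar x)-0.05\Delta .$$
If it ends in line 4, the lower bound $\min_x\max_iM_i(x)$ has risen above $\ell$, so the gap is at least halved. This lower bound never decreases, and the last assertion follows. ∎

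### 4.2 Number of evaluations in one call

We balance serious steps against null steps with a potential. The accounting is similar in spirit to the width reduction of Christiano et al. [7].

**Lemma 4.2.** *Suppose that $H(\bar x)\le0$ and $\Delta\le\kappa\bar u$. Then Algorithm 1 terminates after at most $11J+2\sqrt m+1$ evaluations, where*
$$J:=2+\sqrt m\ln m+32\,m^{1/4}\sqrt\kappa\,\min\{1,\sqrt{\bar u/\Delta}\}.$$

*Proof.* We first count the serious steps. At line 3, the number $a:=2\sqrt m(\gamma-\gamma_0)$ lies in $[0,1/4]$. By (9),
$$-\bar u\le H(x)\le-\tfrac\Delta2(1-e^{-a})\le-\tfrac{\Delta a}4 .$$
Since $\gamma_0\le\bar u/(16\Delta\sqrt m)$, every step starts with
$$\gamma\le\bar\gamma:=\frac{4}{\sqrt m}\min\{1,\bar u/\Delta\}.$$
A serious step with $\eta=1$ starts with $\gamma\le\sqrt m\,\gamma_0$ and multiplies $\gamma$ by at least $e^{1/(2\sqrt m)}$. There are at most $1+\sqrt m\ln m$ such steps. A serious step with $\eta<1$ increases $\sqrt\gamma$ by at least $\sqrt\gamma\,\eta/(4\sqrt m)=1/(16\sqrt{\kappa m})$. There are at most $1+16\sqrt{\kappa m\bar\gamma}$ such steps. Thus there are at most $J$ serious steps.

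To count the null steps, let $V:=\Lambda(\sigma)/\eta\ge0$, computed with the current bundle. Initially $\eta=1$, and Lemma 3.2(i) with $\sigma=0$ gives
$$V\le\max_{x\in K}\sum_i\frac{s_i(x)}{\sqrt m\,s_i(w)}\le\sqrt m.$$
Each null step decreases $V$ by more than $1/2$.

For a serious step, put $\vartheta:=\eta/\sqrt m$ and $\rho:=(1-\vartheta/4)^{-1}\le4/3$. By (8), $1\le\gamma^+/((1-\theta)\gamma)\le\rho^3$. The value $\eta^+$ corresponding to $\gamma^+$ satisfies $\eta/\eta^+\le\rho$. Parts (iv), (iii) and (ii) of Lemma 3.2 give
$$\Lambda'(\sigma^+)\le\rho^3\Big[\Lambda'(\sigma+\eta s'(z'))+\sum_i\ln(1+d_i)\Big]\le\rho^3\Big[(1-\vartheta)\Lambda(\sigma)+\tfrac32\eta\Big].$$
Since $\rho^4(1-\vartheta)\le1$ and $\frac32\rho^4\le5$, the step increases $V$ by at most $5$. Hence there are at most $2\sqrt m+10J$ null steps. At most one further evaluation ends the call in line 4. ∎

### 4.3 Accelerated linear convergence

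**Theorem 4.3.** *Under (1), Algorithm 2 returns an $\varepsilon$-solution after*
$$O\Big(m^{1/4}\sqrt\kappa\,\ln\frac2\varepsilon+\sqrt m\,\ln(2m)\ln\frac{2\kappa}\varepsilon\Big)$$
*evaluations, with an absolute implied constant. If $m\le\kappa$, this is $O(m^{1/4}\sqrt\kappa\ln(2/\varepsilon))$.*

*Proof.* Apply (3) with $y=x^0$ and with $w$ the minimizer of $\max_iq_i(\cdot;x^0)$. This gives $-\bar u\le-\Delta_0/\kappa$, that is, $\Delta_0\le\kappa\bar u$. If $\bar u=0$, the method stops at once. Otherwise, Lemmas 4.1 and 4.2 apply to every call by induction.

We have $0\le-H(x^k)\le\bar u$ and $H(x^k)+\bar u\le\Delta_k$. By (2), the returned point is an $\varepsilon$-solution. Moreover, the stopping test holds as soon as $\Delta_k\le\varepsilon\bar u/2$.

Thus there are $O(\ln(2\kappa/\varepsilon))$ calls, and only $O(\ln(2/\varepsilon))$ of them have $\Delta_k\le\bar u$. Over the other calls, $\sum_k\sqrt{\bar u/\Delta_k}=O(1)$ because $\Delta_{k+1}\le0.95\Delta_k$. Summing the bound of Lemma 4.2 proves the first assertion. The second follows from $\sqrt m\le m^{1/4}\kappa^{1/4}$ and $\ln^2(2\kappa)=O(\kappa^{1/4})$. ∎

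**Remark 4.4.** Only the number of different shapes matters. Suppose that the objectives fall into $\bar m$ classes, with $B_i=\mu_i\bar B_c$ for $i$ in class $c$. Use one slack $s_c:=\min_{i\in c}(\ell-M_i)/\mu_i$ and the norm of $\bar B_c$ for each class, and replace $\gamma\sigma_i$ in (9) by $\gamma\mu_i\sigma_c$. The same proofs give Theorem 4.3 with $\bar m$ in place of $m$. For $\bar m=1$, this recovers the order $\sqrt{\max_iL_i/\mu_i}\,\ln(1/\varepsilon)$ of [5].

## 5 Lower complexity bounds

A natural question is whether a better method could avoid the factor $m^{1/4}$. In this section we show that none can, up to a factor $(\ln m)^{1/4}$. We make no attempt to optimize the constants.

### 5.1 Optimality of the exponent $1/4$

**Theorem 5.1.** *There are absolute constants $c,\kappa_0>0$ such that, for all $m\ge61$, $\kappa\ge\kappa_0$ and $\varepsilon\le1/50$,*
$$\mathcal N(m,\kappa,\varepsilon)\ge c\,\min\Big\{\frac m{\ln m},\kappa\Big\}^{1/4}\sqrt\kappa .$$
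*The bound holds even if all $g_i$ vanish and all $B_i$ are diagonal.*

The construction has $S$ stages of $r$ evaluations. In each stage, some pairs of objectives become relevant. One member of each pair obstructs progress, and $r$ evaluations do not reveal which one. An additional objective prevents the method from building up slack on the obstructing members. We use two classical devices: Nesterov's quadratic chain [18], and a smoothed maximum of affine functions with increasing offsets [12, 17].

#### 5.1.1 Construction of the problem

Let $L:=\kappa-1$, and let $S,r$ be positive integers with
$$S^2\le10^{-7}L,\qquad Sr^2\le10^{-7}L. \tag{10}$$
Put
$$N:=Sr,\qquad D:=\max\{30,\lceil2\ln S\rceil\},\qquad G:=\sqrt{\frac L{400(N+2)}}.$$
Fix a method that starts from $x^0=0$, evaluates at $x^1,\dots,x^N$, and returns $\hat x=x^{N+1}$. Round $k\le N$ belongs to stage $t(k):=\lceil k/r\rceil$, and we set $t(N+1):=S$.

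*Indices.* The objectives are indexed by $I\cup\{0\}$, where $|I|=2S^2D$. The set $I$ is divided into $S$ stages, each stage into $D$ groups, and each group into $S$ pairs.

A *selection* $\omega$ picks one index from every group. Let $A$ be the set of picked indices and $E$ the set of their partners, so that $|A|=|E|=SD$. Let $\Omega_t(\omega)$ be the set of selections that agree with $\omega$ in all stages before $t$ and pick from the same pairs as $\omega$ in stage $t$. For each $t$ these sets partition the selections, and the partitions become finer as $t$ grows.

*Variables and norms.* A point is $x=(\xi_i,x_i)_{i\in I\cup\{0\}}$ with $\xi_i\in\mathbb R$ and $x_i\in\mathbb R^{(N+1)(|I|+2)}$. Define
$$\|x\|_0^2:=\xi_0^2+|x_0|^2+\frac1{SD}\sum_{i\in I}(\xi_i^2+|x_i|^2),\qquad\|x\|_i^2:=\xi_i^2+|x_i|^2+\frac1S\|x\|_0^2\quad(i\in I),$$
with corresponding inner products $\langle\cdot,\cdot\rangle_i$. We will construct
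$$h_i(x):=\tfrac12\|x\|_i^2-\xi_i+\phi_i(x),\qquad i\in I\cup\{0\},$$
where $\phi_i\ge0$ is convex, $L$-smooth in $\|\cdot\|_i$, and vanishes at $0$. Each $h_i$ then satisfies (1). The objectives are $f_0:=h_0$ and $f_i:=Sh_i$ for $i\in I$, with the matrices scaled accordingly. These matrices are diagonal and do not depend on $\omega$ or on the method.

When $x^k$ is presented, we choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all blocks $x_i^j$ with $j\le k$. Writing $x_{i,j}:=\langle x_i,v_j\rangle$, we have
$$x^k_{i,j}=0\quad\text{for all }j\ge k. \tag{11}$$
Here and below, all choices are made by fixed rules from the data available at that round.

*The functions $\phi_i$ for $i\in I$.* For $i$ in stage $t$, put $a_i(x):=x_{i,(t-1)r+1}$. Let $w_1:=a_i(x)/\sqrt r$ and $w_j:=x_{i,(t-1)r+j}$ for $2\le j\le r$. For $i\in A\cup E$, define
$$\phi_i(x):=\frac L8\Big[\sum_{j=1}^{r-1}(w_j-w_{j+1})^2+\mathbf 1_{\{i\in E\}}\,w_r^2\Big].$$
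For all other $i\in I$, let $\phi_i:=0$. The bracket is at most $4|x_i|^2$, so $\phi_i$ is $L$-smooth. By the Cauchy–Schwarz inequality,
$$\phi_i(x)\ge\frac L{8r^2}a_i(x)^2,\qquad\forall i\in E. \tag{12}$$

*Admissible linear forms.* Let $\pi(x):=(\xi,a(x))$. For a selection $\omega$, define $\pi^t(\omega):=(\xi^*,a^t)$ by
$$\xi_i^*:=\begin{cases}1,&i\in A\cup\{0\},\\1/S,&\text{otherwise,}\end{cases}\qquad a_i^t:=\begin{cases}1,&i\in A\text{ lies in a stage}\le t,\\0,&\text{otherwise.}\end{cases}$$
Let $Q_t$ be the set of linear forms $\lambda(\xi,a)$ that have coefficients in $[-10,10]$, do not involve $a_i$ for $i$ in stages after $t$, and satisfy
$$\frac1{|\Omega_\tau(\omega)|}\sum_{\omega'\in\Omega_\tau(\omega)}\lambda(\pi^\tau(\omega'))_+^2\le\frac1S,\qquad\forall\tau\le t. \tag{13}$$
The set $Q_t$ is convex and compact, contains $0$, and depends on $\omega$ only through $\Omega_t(\omega)$. It also has the following property.

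**(T)** If $t'\ge t$ and $\lambda\in Q_{t'}$, then deleting from $\lambda$ the variables $a_i$ of stages after $t$ gives an element of $Q_t$.

*The function $\phi_0$.* Let $\mathcal M\psi(x):=\min_y\{\psi(y)+\frac L2\|y-x\|_0^2\}$ denote the Moreau envelope. Put $b_k(x):=Gx_{0,k}+kG^2/L$ and $\psi_0:=0$. In round $k\le N+1$, define
$$\psi_k^+(x):=\max\Big\{\psi_{k-1}(x),\ \max_{\lambda\in Q_{t(k)}}\lambda(\pi(x))-b_k(x)\Big\},$$
and let $\tilde x^k$ be the minimizer in $\mathcal M\psi_k^+(x^k)$. Take subgradients with respect to $\langle\cdot,\cdot\rangle_0$. Since $Q_{t(k)}$ is convex and compact, the optimality condition reads
$$L(x^k-\tilde x^k)\in(1-\nu)\,\partial\psi_{k-1}(\tilde x^k)+\nu\,\nabla(\lambda_k\circ\pi-b_k). \tag{14}$$
Here $\lambda_k$ maximizes $\lambda(\pi(\tilde x^k))$ over $Q_{t(k)}$, $\nu\in[0,1]$, and only active branches of $\psi_k^+$ receive positive weight. Set
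$$\psi_k:=\max\{\psi_{k-1},\ \lambda_k\circ\pi-b_k\}.$$
In round $k\le N$, we answer as if $\phi_0$ were $\mathcal M\psi_k$. Finally, let $\psi:=\psi_{N+1}$ and $\phi_0:=\mathcal M\psi$. This function is convex, $L$-smooth in $\|\cdot\|_0$ and nonnegative, and $\phi_0(0)=\psi(0)=0$.

#### 5.1.2 Properties of the construction

**Lemma 5.2.** *For every $\omega$, the following statements hold.*

(i) *The answers in round $k$ are well defined and agree with the final functions. These answers and $\lambda_k$ depend on $\omega$ only through $\Omega_{t(k)}(\omega)$.*

(ii) *If $\lambda\in Q_S$ and $\lambda\circ\pi$ is $C$-Lipschitz in $\|\cdot\|_0$, then*
$$\phi_0(\hat x)\ge\lambda(\pi(\hat x))-\frac{C^2}{2L}-\frac1{400}.$$

*Proof.* (i) First let $i\in I$. If $i$ lies in a stage after $t(k)$, then $\phi_i$ has zero value and zero gradient at $x^k$ by (11). If $i$ lies in stage $t(k)$, then $w_r=0$ at $x^k$. The value and the gradient then involve only $v_1,\dots,v_k$, and they are the same whether $i\in A$ or $i\in E$. The functions of earlier stages are already determined.

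Next consider $\phi_0$. The functions $\psi_k$ and $\psi_k^+$ have the same value and the same active branches at $\tilde x^k$. Hence (14) gives $L(x^k-\tilde x^k)\in\partial\psi_k(\tilde x^k)$. By (11) and (14),
$$\tilde x^k_{i,j}=0\quad\text{for all }i\text{ and all }j>k,\qquad\tilde x^k_{0,k}=\nu G/L\le G/L. \tag{15}$$
Let $k'>k$. By (15), $a_i(\tilde x^k)=0$ for $i$ in stages after $t(k)$. Property (T) and the maximality of $\lambda_k$ therefore give $\lambda_{k'}(\pi(\tilde x^k))\le\lambda_k(\pi(\tilde x^k))$. Also,
$$b_{k'}(\tilde x^k)=k'G^2/L\ge(k+1)G^2/L\ge b_k(\tilde x^k).$$
Thus $\psi(\tilde x^k)=\psi_k(\tilde x^k)$. Since $\psi\ge\psi_k$, we get $L(x^k-\tilde x^k)\in\partial\psi(\tilde x^k)$. Hence $\mathcal M\psi$ and $\mathcal M\psi_k$ have the same value and gradient at $x^k$. The statement about the dependence on $\omega$ follows by induction on $k$.

(ii) Write $\tilde x=\tilde x^{N+1}$. By (15), $b_{N+1}(\tilde x)\le(N+2)G^2/L=1/400$. By the maximality of $\lambda_{N+1}$,
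$$\phi_0(\hat x)\ge\lambda(\pi(\tilde x))-\frac1{400}+\frac L2\|\hat x-\tilde x\|_0^2\ge\lambda(\pi(\hat x))-\frac1{400}-\frac{C^2}{2L}.\qquad∎$$

The next lemma supplies admissible forms that involve the whole obstructing set $E$. Each of them is positive on only a small fraction of the selections that are possible at any given stage.

**Lemma 5.3.** *For every $\omega$ and every $i\in I\cup\{0\}$, the form*
$$\lambda^{(i)}(\xi,a):=2\xi_i+\frac2D\sum_{j\in E}(\xi_j-61a_j)$$
*belongs to $Q_S$, and $\lambda^{(i)}\circ\pi$ is $134S$-Lipschitz in $\|\cdot\|_0$.*

*Proof.* The coefficients lie in $[-10,10]$ because $D\ge30$. Fix $\tau\le S$, and let $\omega'$ be uniform on $\Omega_\tau(\omega)$. Then $\omega'$ picks no element of $E$ before stage $\tau$. Let $X$ be the number it picks in stage $\tau$, and $X'$ the number it picks in later stages. These variables are independent, with
$$X\sim\mathrm{Bin}\big(D,\tfrac12\big),\qquad X'\sim\mathrm{Bin}\big((S-\tau)D,\tfrac1{2S}\big).$$
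Since $|E|/S=D$, we have
$$\lambda^{(i)}(\pi^\tau(\omega'))\le\frac2DZ,\qquad Z:=2D+X'-60X.$$
Moreover, $Z_+^2\le217e^{Z/20}$, and
$$\mathbb Ee^{Z/20}\le\exp\Big(\frac D{10}+\frac D2(e^{1/20}-1)\Big)\Big(\frac{1+e^{-3}}2\Big)^D\le e^{-D/2}\le\frac1S.$$
As $4\cdot217\le D^2$, condition (13) holds.

Finally, the Cauchy–Schwarz inequality and $D\le30S$ give
$$|\lambda^{(i)}(\pi(x))|\le\big(2\sqrt{SD}+2S\sqrt{1+61^2}\big)\|x\|_0\le134S\|x\|_0.\qquad∎$$

We also need a direction along which all objectives can be improved.

**Lemma 5.4.** *There exist a selection $\omega$ and a point $x^*$ with scalar coordinates $\xi^*$ such that every $\phi_i$ is nonincreasing along the direction $x^*$, and*
$$\|x^*\|_0^2\le7,\qquad\|x^*\|_i^2\le10\,\xi_i^*\ \ (i\in I),\qquad x_i^*=0\ \ (i\in I\setminus A).$$

*Proof.* Let $\omega$ be uniformly distributed. By Lemma 5.2(i), $\lambda_k$ is constant on each class $\Omega_{t(k)}(\omega)$. Hence (13) gives $\mathbb E\,\lambda_k(\pi^{t(k)}(\omega))_+^2\le1/S$. Fix $\omega$ with
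$$\sum_{k=1}^{N+1}\lambda_k(\pi^{t(k)}(\omega))_+^2\le\frac{N+1}S .$$
For $i\in A$ in stage $t$, and for the index $0$, put
$$x_i^*:=v_{(t-1)r+1}+\frac1{\sqrt r}\sum_{j=2}^rv_{(t-1)r+j},\qquad x_0^*:=\frac1G\sum_{k=1}^{N+1}\lambda_k(\pi^{t(k)}(\omega))_+\,v_k .$$
Let $x_i^*:=0$ for all other $i$.

For $i\in A$, all $w_j$ equal $1/\sqrt r$ at $x^*$. Thus every $\phi_i$ with $i\in I$ is constant along $x^*$. Moreover, $\lambda_k(\pi(x^*))=\lambda_k(\pi^{t(k)}(\omega))\le Gx^*_{0,k}$. Every affine piece of $\psi$ is therefore nonincreasing along $x^*$, and so is $\phi_0$.

By (10), $|x_0^*|^2\le400(N+1)(N+2)/(SL)\le2400Sr^2/L\le1$. Also $|x_i^*|^2\le2$ for $i\in A$. Hence $\|x^*\|_0^2\le2+3+2/S\le7$. It follows that $\|x^*\|_i^2\le3+7/S$ for $i\in A$, and $\|x^*\|_i^2\le1/S^2+7/S$ for $i\in I\setminus A$. ∎

#### 5.1.3 Proof of Theorem 5.1

Take $\omega$ and $x^*$ from Lemma 5.4. We show that $\hat x$ is not a $\frac1{50}$-solution. We may assume that $h_i(\hat x)\le h_i(0)=0$ for all $i$.

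For $j\in E$, inequality (12) gives $\hat\xi_j\ge La_j(\hat x)^2/(8r^2)$. Therefore
$$\hat\xi_j-61a_j(\hat x)\ge-2\cdot61^2r^2/L.$$
Lemmas 5.2(ii) and 5.3, together with (10), now yield for every $i\in I\cup\{0\}$
$$\phi_0(\hat x)\ge2\hat\xi_i-\frac{4\cdot61^2Sr^2}L-\frac{134^2S^2}{2L}-\frac1{400}\ge2\hat\xi_i-\frac1{200}.$$
On the other hand, $h_0(\hat x)\le0$ implies $\phi_0(\hat x)\le\hat\xi_0$. Thus $\max_i\hat\xi_i\le1/200$. Then $h_i(\hat x)\le0$ gives $\|\hat x\|_i\le1/10$ for all $i$.

We claim that $\langle\hat x,x^*\rangle_i\le\xi_i^*/2$ for all $i$. For $i\in A\cup\{0\}$, this follows from the Cauchy–Schwarz inequality. For the other indices,
$$\langle\hat x,x^*\rangle_i=\frac1S\big(\hat\xi_i+\langle\hat x,x^*\rangle_0\big)\le\frac1S\Big(\frac1{200}+\frac{\sqrt7}{10}\Big)\le\frac1{2S}.$$
By Lemma 5.4,
$$h_i\Big(\hat x+\frac{x^*}{20}\Big)-h_i(\hat x)\le\xi_i^*\Big(\frac1{40}+\frac{10}{800}-\frac1{20}\Big)=-\frac{\xi_i^*}{80}.$$
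Every $f_i$ therefore decreases by at least $1/80$, so $u_0(\hat x)\ge1/80$. However, $u_0(0)\le-\inf h_0\le1/2$. Hence $\hat x$ is not a $\frac1{50}$-solution.

It remains to choose the parameters. Let $\kappa_0:=10^7+1$. Let $S$ be the largest integer with $2S^2D+1\le m$ and $S^2\le10^{-7}L$, and put $r:=\lfloor\sqrt{10^{-7}L/S}\rfloor\ge1$. Then $S=\Omega(\min\{m/\ln m,\kappa\}^{1/2})$, and
$$\mathcal N(m,\kappa,\varepsilon)>Sr\ge\tfrac12\sqrt{10^{-7}LS}.$$
This completes the proof. ∎

### 5.2 No acceleration with polynomially many objectives

**Theorem 5.5.** *There are absolute constants $c,C,\kappa_0>0$ such that $\mathcal N(m,\kappa,\varepsilon)\ge c\kappa$ whenever $\kappa\ge\kappa_0$, $m\ge C\kappa^3\ln\kappa$ and $\varepsilon<1/4$.*

*Proof.* Let $L:=\kappa-1$ be large, and put
$$T:=\lfloor L/600\rfloor,\qquad b:=\lceil L\rceil^5,\qquad D:=\lceil20T\ln b\rceil.$$
Consider the $b$-ary tree of depth $T$. The ancestor at depth $t$ of a leaf $p$ is denoted by $p_t$. Besides objective $0$, there are $4TD$ objectives at each level $t\in[T]$. Their total number is $m'=4T^2D+1=O(\kappa^3\ln\kappa)$. Below, $t$ always denotes the level of objective $j$.

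*A random code.* We use a labeling in the spirit of tree codes [20]. Independently for each $j\neq0$, declare each node of depth $t-1$ *open* with probability $1/T$, and put each child of an open node into a set $A_j$ with probability $1/2$. All these choices are independent. For distinct leaves $p,p'$, define
$$E(p):=\{j:\ p_{t-1}\text{ is open for }j,\ p_t\notin A_j\},$$
$$X(p,p'):=|\{j\in E(p):\ p'_t\in A_j,\ p'_{t-1}=p_{t-1}\}|,$$
$$X'(p,p'):=|\{j\in E(p):\ p'_t\in A_j,\ p'_{t-1}\ne p_{t-1}\}|.$$
The variables $|E(p)|$, $X$ and $X'$ are binomial. The first has mean $2TD$. Only the level at which $p$ and $p'$ separate contributes to $X$, so $X$ has mean $D$. Each objective of a later level contributes to $X'$ with probability $1/(4T^2)$, so $X'$ has mean at most $D$. By the Chernoff bounds, each of the inequalities
$$|E(p)|\le4TD,\qquad X(p,p')\ge D/2,\qquad X'(p,p')\le2D \tag{16}$$
fails with probability at most $e^{-D/8}$. Since $3b^{2T}e^{-D/8}<1$, we can fix an outcome for which (16) holds for all $p\ne p'$.

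*The problem.* The coordinates of $x$ are indexed by the leaves, and $x^0=0$. In any dimension, let $\Sigma:=\{y\succeq0:\sum_vy_v\le1\}$. Every $g_j$, including $g_0$, is the indicator function of $\Sigma$. For nodes $v$ of depth $t-1$, put
$$y_j(x)_v:=\sum_{p':\ p'_{t-1}=v,\ p'_t\in A_j}x_{p'},\qquad\xi_j(x):=\sum_vy_j(x)_v,\qquad\xi_0(x):=\sum_{p'}x_{p'}.$$
Given a hidden leaf $p$, let $C_j:=\{y\in\Sigma:y_{p_{t-1}}\le1/L\}$ for $j\in E(p)$, and $C_j:=\Sigma$ otherwise. Define
$$f_0(x):=\tfrac12|x|^2-\xi_0(x),$$
$$f_j(x):=f_0(x)+L\Big[\tfrac12|y_j(x)|^2-\xi_j(x)+\tfrac L2\operatorname{dist}^2(y_j(x),C_j)\Big].$$
Condition (1) holds with $\|x\|_0=|x|$ and $\|x\|_j^2=|x|^2+L|y_j(x)|^2$. These norms do not depend on $p$. Also, $F(0)=0$ and $u_0(0)\le1$.

*Choice of the hidden leaf.* Consider a method that makes $T-1$ evaluations. A point $x$ *exposes* a node $v$ if, for some $j$, the projection of $y_j(x)$ onto $\Sigma$ has $v$-coordinate greater than $1/L$. One point exposes at most $m'L<b$ nodes. After the $k$-th point is presented, choose a child $p_k$ of $p_{k-1}$ whose subtree contains no node exposed by that point.

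The objectives of levels $t\le k$ are now determined. For $t>k$, the node $p_{t-1}$ will lie in the subtree of $p_k$. At the $k$-th point, the projection onto $C_j$ then equals the projection onto $\Sigma$. Thus the answers do not depend on later choices.

Suppose that the output satisfies $F(\hat x)\preceq0$, so that $\hat x\in\Sigma$. Choose the last node $p=p_T$ with $\hat x_p\le1/b\le1/L$. (This choice only requires $\hat x\in\Sigma$; an output outside $\Sigma$ fails for every $p$.)

*The output.* For $j\in E(p)$, let $a_j:=y_j(\hat x)_{p_{t-1}}$. From $f_j(\hat x)\le0$ and $f_0(\hat x)\ge-1$, we get $\frac L2(a_j-1/L)_+^2\le\xi_j(\hat x)+1/L$. Hence
$$7a_j-\xi_j(\hat x)\le\frac8L+\max_{e\ge0}\Big\{7e-\frac L2e^2\Big\}\le\frac{33}L.$$
Summing over $E(p)$ and using (16), we obtain
$$\frac{132TD}L\ge\sum_{j\in E(p)}\big(7a_j-\xi_j(\hat x)\big)=\sum_{p'\ne p}\hat x_{p'}\big(6X(p,p')-X'(p,p')\big)\ge D\big(\xi_0(\hat x)-\hat x_p\big).$$
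Therefore $\xi_0(\hat x)\le133T/L\le1/4$.

Now increase the coordinate $\hat x_p$ by $1/2$. The new point lies in $\Sigma$, and $f_0$ decreases by at least $1/4$. The vector $y_j$ changes only if $p_t\in A_j$. In that case $j\notin E(p)$, so the distance term stays zero, while $\frac12|y_j|^2-\xi_j$ decreases. Thus every objective decreases by at least $1/4$, and $u_0(\hat x)\ge1/4>\varepsilon u_0(0)$. Hence $\mathcal N(m,\kappa,\varepsilon)\ge T$. ∎

Combining these bounds with Proposition 3.1 and Theorem 4.3 gives the following summary.

**Corollary 5.6.** *There are absolute constants $c,C,\kappa_0>0$ such that the following statements hold for $\kappa\ge\kappa_0$ and $\varepsilon\le1/50$.*

(i) *If $61\le m\le\kappa$, then*
$$c\Big(\frac m{\ln m}\Big)^{1/4}\sqrt\kappa\ \le\ \mathcal N(m,\kappa,\varepsilon)\ \le\ C\,m^{1/4}\sqrt\kappa\,\ln\frac1\varepsilon .$$

(ii) *If $m\ge C\kappa^3\ln\kappa$, then $c\kappa\le\mathcal N(m,\kappa,\varepsilon)\le\lceil\kappa\ln(1/\varepsilon)\rceil$.*

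**Remark 5.7.** The bounds in (i) also hold for reducing the optimality gap of $H=\max_iF_i$ by a factor $\varepsilon$. Indeed, the bound on $H$ in Section 4 uses only the normalization $H(x^0)=0$. Conversely, the hard problems have $F(x^0)=0$, so by (2) such a reduction produces an $\varepsilon$-solution.

## 6 Conclusions

We have determined, up to logarithmic factors, the first-order complexity of strongly convex MCOPs with distinct curvature matrices when $m\le\kappa$. Imbalances of magnitude cost nothing, as shown in [4, 5]. Imbalances of shape cost a factor of about $m^{1/4}$, and ALMO attains this factor. With polynomially many objectives in $\kappa$, they remove the whole benefit of acceleration. Since a fixed weighted sum can always be minimized at the single-objective rate, this cost comes from the requirement that no objective become worse.

The following points remain open.

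- The bounds in Corollary 5.6(i) differ by a factor $(\ln m)^{1/4}\ln(1/\varepsilon)$. For $m$ between $\kappa$ and $\kappa^3$, we have not determined the order of the complexity. Our lower bounds concern deterministic methods in high dimension, and we do not know whether randomization changes the exponent $1/4$.
- Our bounds count evaluations only. ALMO stores its bundle and solves the convex subproblem (5) exactly, and we have not tested it numerically. A limited-memory version that estimates the matrices $B_i$ from secant information, as the Barzilai–Borwein rule does for scalars, would be of practical interest.
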